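# Privacy Induces Robustness at Constant Success Probability

Claude

*Autonomous unpublished manuscript*

## Abstract

Georgiev and Hopkins proved that an $\varepsilon$-differentially private estimator with $n$ samples and failure probability $\beta$ tolerates corruption of an $\Omega(\log(1/\beta)/(\varepsilon n))$ fraction of its input. We show that $\beta$ can be replaced by $\kappa$, the probability of the estimator's *likeliest wrong answer*, at a constant-factor cost in samples and error. This dependence on $\kappa$ is optimal. Our estimator reruns the original on random subsamples until two runs agree, and it remains private.

For symmetric problems, such as location estimation and regression with spherical distributions, a random change of coordinates makes $\kappa$ exponentially small in the dimension $d$. The tolerated fraction becomes $\Omega((d+\log(1/\beta))/(\varepsilon n))$, a gain of a factor $d$ at constant success probability. We deduce that pure privacy and robustness are equivalent, up to absolute constants, for problems invariant under rigid motions. We also extend the conditional computational lower bound for private Gaussian mean estimation to algorithms that succeed with probability $2/3$.

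## 1 Introduction

*Differential privacy* (DP) [DMNS06] limits the effect of one record on an estimator's output distribution. *Robustness* asks that the estimate stay accurate when an adversary inspects the samples and rewrites an $\eta$ fraction of them. Dwork and Lei [DL09] connected the two, and there are now general theorems in both directions.

From privacy to robustness, the standard tool is the meta-theorem of Georgiev and Hopkins [GH22, Theorem 3.1]. An $(\varepsilon,\delta)$-DP estimator that fails with probability $\beta$ tolerates

$$\eta\asymp\min\left\{\frac{\log(1/\beta)}{\varepsilon n},\ \frac{\log(1/\delta)}{\varepsilon n+\log n}\right\}.\tag{1}$$

At $\beta=1/3$ this is only $O(1/\varepsilon)$ corrupted samples, whatever the dimension.

> *Question 1: How much robustness can be extracted from a private estimator whose success probability is modest?*

The opposite direction needs much more. To privatize an estimator of a $d$-dimensional parameter, known reductions require robustness to at least order $d/\varepsilon$ corruptions [HKMN23, AUZ23]. For this reason the equivalence of Asi, Ullman and Zakynthinou [AUZ23] is tight only in constant dimension.

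> *Question 2: When are privacy and robustness equivalent in high dimension?*

Finally, computational lower bounds derived from (1) reveal a gap only when $\beta$ is extremely small.

> *Question 3: Do these barriers persist at success probability $2/3$?*

### 1.1 Our Contributions

We prove (a) a stronger meta-theorem with a matching converse, (b) a dimension-dependent form of it for symmetric problems, and (c) lower bounds at constant success probability.

**Table 1: Robustness obtained from an $\varepsilon$-DP estimator with $n$ samples and failure probability $\beta$.** Constant factors are omitted.

| Result | Problems | Tolerated $\varepsilon\eta n$ |
|---|---|---|
| [DL09] | all | $1$ |
| [GH22], [AUZ23] | all | $\log(1/\beta)$ |
| Theorem 3.1 | all with i.i.d. data and metric loss | $\log(1/\kappa)\ge\log(1/\beta)$ |
| Theorem 4.3 | symmetric, dimension $d$ | $d+\log(1/\beta)$ |
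| Theorem 4.3 | approximate recovery of $k$ of $d$ coordinates | $k\log(d/k)+\log(1/\beta)$ |

**A stronger meta-theorem.** Changing $t$ samples multiplies the probability of an event by at most $e^{\varepsilon t}$. An adversary with $\log(1/\beta)/\varepsilon$ corruptions may therefore make failure likely. To make one *particular* wrong answer likely, it needs about $\log(1/\kappa)/\varepsilon$ corruptions. Below that threshold the wrong answers are scattered, and waiting for two runs to agree filters them out. Theorem 3.1 proves this in every separable metric space, against adaptive adversaries. Proposition 3.4 shows that the output distribution on clean data can guarantee no more.

**Symmetric problems.** For many problems, the errors of *every* estimator can be scattered by a random change of coordinates.

**Theorem 1.1** (informal version of Theorem 4.3). *Consider one of the following problems in dimension $d$:*

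- *location estimation with spherical or well-conditioned elliptical noise;*
- *linear regression with such a design;*
- *estimating the direction in a single-index or spiked covariance model;*
- *learning parities from uniform examples.*

*Any $\varepsilon$-DP estimator with $n$ samples, error $\alpha$ and failure probability $\beta\le1/2$ yields, as a black box, an $\varepsilon$-DP estimator with $O(n)$ samples, error $O(\alpha)$ and failure probability $O(\beta^{\Omega(1)}e^{-\Omega(d)})$ that tolerates*

$$\eta=\Omega\left(\frac{d+\log(1/\beta)}{\varepsilon n}\right).$$

This rate is optimal already for Gaussian means. For problems invariant under rigid motions, we also control the error at every corruption level simultaneously. That gives a converse to the reduction of [HKMN23, AUZ23] which loses only absolute constants (Theorem 4.4).

**Lower bounds.** On clean data our estimator makes $O(1)$ calls to the original in expectation, so hardness of robust testing transfers to private estimation. Under a testing version of the conjecture used in [GH22], efficient $\varepsilon$-DP Gaussian mean estimation needs

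$$n\ge\frac{d+\log(1/\beta)}{\alpha\varepsilon}\,(\log(1/\alpha))^{1/2-o(1)}$$

samples (Corollary 5.3). The bound in [GH22] lacks the term $d$.

**Limitations.** Unlike (1), our theorem modifies the estimator. This is necessary, since a private mechanism may output junk upon detecting $O(\log(1/\beta)/\varepsilon)$ copies of a special record. Beyond the range of (1), an adversary may also make our estimator run for exponential time. That is unavoidable under an exponential hardness assumption for noisy parities (Section 5.2). We do not optimize constants.

### 1.2 Related Work

*Privacy and robustness.* The closest results are [GH22, Theorem 3.1] and the private-to-robust theorem of [AUZ23], both of which apply group privacy to the failure event. The reverse reductions [HKMN23, AUZ23] use the inverse sensitivity mechanism [AD20]. Our use of orbits resembles packing lower bounds [HT10], but produces an estimator.

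*Boosting confidence.* Repetition on disjoint batches multiplies the sample size by $\log(1/\beta)$; see, e.g., [WLF16]. Our loop of repeating until acceptance, with random stopping, is the private selection scheme of Liu and Talwar [LT19]. We need no validation score, because we accept when two runs agree. Agreement between runs is also central to replicability [BGH+23].

*Analytic tools.* Lemmas 3.2 and 3.3 are reverse hypercontractive inequalities in the tradition of [Bor82, MOR+06, MOS13], and they use the standard tensorization argument. Bounded ratios between neighboring values have been used before to strengthen functional inequalities [STY23]. Averaging an estimator over a group is the classical Hunt–Stein idea [LC98].

*Efficient private estimation.* Chen, Sridharan and Steurer [CSS26] improved the sparse mean algorithm of [GH22]. Their discussion of hardness relies on (1), and hence on small failure probability. Computational tradeoffs in private Bayesian estimation are studied in [CDMM26].

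## 2 Preliminaries

Throughout, $0<\varepsilon\le1$, $0\le\delta\le\varepsilon$ and $\lambda=\delta/\varepsilon$. Outputs lie in a separable metric space $(\mathcal O,\rho)$ with closed balls $B(y,r)$. All maps are assumed measurable. Running times count real arithmetic and draws from standard distributions at unit cost. The letters $c,C$ denote positive absolute constants. We write $\|f\|_q=(\mathbb E f^q)^{1/q}$, including for $q<1$.

**Privacy and corruption.** Two datasets are *neighbors* if their Hamming distance $d_H$ is one.

**Definition 2.1.** A randomized map $M:\mathcal X^n\to\mathcal O$ is *$(\varepsilon,\delta)$-DP* if $\Pr[M(x)\in S]\le e^\varepsilon\Pr[M(x')\in S]+\delta$ for all neighbors $x,x'$ and all $S$. When $\delta=0$ we say *$\varepsilon$-DP*.

**Definition 2.2.** An *$\eta$-corrupted sample* of size $N$ from $P$ is a dataset $Y$ chosen by an adversary who sees $X\sim P^N$, subject to $d_H(X,Y)\le\eta N$.

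**Subsampling.** Fix $b=512$ and arrange $bn$ samples in an $n\times b$ array $\mathbf X$. A vector $J\in[b]^n$ selects the dataset $\mathbf X_J=(X_{1,J_1},\dots,X_{n,J_n})$. For $f$ on $\mathcal X^n$, put $\bar f(\mathbf X)=\mathbb E_J f(\mathbf X_J)$ with $J$ uniform. Two arrays are neighbors if they differ in one entry.

Call $f\ge0$ *$\gamma$-log-Lipschitz* if $f(x)\le e^\gamma f(x')$ for all neighbors. Averaging and adding nonnegative constants preserve this property. The next lemma is a form of amplification by subsampling [KLN+11].

**Lemma 2.3.** *Let $M$ be $(\varepsilon,\delta)$-DP, let $\phi:\mathcal O\to[0,1]$, and put $f(x)=\mathbb E\phi(M(x))+\lambda$. Then $f$ is $\varepsilon$-log-Lipschitz and $\bar f$ is $(2\varepsilon/b)$-log-Lipschitz.*

*Proof.* The first claim follows from $\delta+\lambda\le e^\varepsilon\lambda$. For the second, fix all rows except row $i$. Then $\bar f=\frac1b\sum_j g(X_{ij})$ for a function $g$ with $\sup g\le e^\varepsilon\inf g$. Changing one entry increases $\bar f$ by at most $(e^\varepsilon-1)\inf g/b\le(2\varepsilon/b)\bar f$. ∎

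## 3 A Meta-Theorem for the Likeliest Wrong Answer

Fix a mechanism $M:\mathcal X^n\to\mathcal O$, a distribution $P$, a target $\theta\in\mathcal O$ and an accuracy $\alpha\ge0$. Let $\pi$ be the law of $M(X)$ for $X\sim P^n$, and define

$$p=\pi(B(\theta,\alpha)),\qquad \kappa(r)=\sup_{y:\,\rho(y,\theta)>r}\pi(B(y,4\alpha)).$$

An empty supremum is $0$. Note that $\kappa(5\alpha)\le1-p$ always.

**Algorithm 1: $\mathtt{Agree}(M,\alpha,\tau)$.** On input an $n\times b$ array $\mathbf X$, repeat:

1. With probability $\tau/(1+\tau)$, stop and output $\bot$.
2. Draw independent uniform $J,J'\in[b]^n$. Compute $y=M(\mathbf X_J)$ and $y'=M(\mathbf X_{J'})$ with fresh coins.
3. If $\rho(y,y')\le2\alpha$, stop and output $y$.

**Theorem 3.1** (Meta-theorem). *Let $M$ be $(\varepsilon,\delta)$-DP with $p>0$, and let $\lambda\le\tau\le1$. The output of $\mathtt{Agree}$ is $(\varepsilon/64,\delta/\tau)$-DP, where $0/0=0$. Given an $\eta$-corrupted sample of size $bn$ from $P$:*

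1. *For every $r\ge0$, it outputs a point of $\mathcal O$ outside $B(\theta,r+2\alpha)$ with probability at most*
$$5p^{-4}e^{8\varepsilon\eta n}(\kappa(r)+\lambda)^{1/4}.$$
2. *It outputs $\bot$ with probability at most $2\tau p^{-4}e^{4\varepsilon\eta n}$.*
3. *Its expected number of calls to $M$ is at most $4p^{-4}e^{4\varepsilon\eta n}$.*
4. *With probability at least $1-\tau-2e^{2\varepsilon\eta n}(1-p+\lambda)$, it stops after two calls and outputs a point of $B(\theta,\alpha)$.*

Take $p\ge1/2$ and $\tau=\sqrt\lambda$. Parts 1 and 2 then give robustness up to

$$\eta=\frac{c\min\{\log(1/\kappa(r)),\ \log(\varepsilon/\delta)\}}{\varepsilon n}.$$

Part 4 is the argument of [GH22]. It shows that the original accuracy and efficiency are retained in the range that argument covers.

The difficulty in part 1 is that $\kappa$ averages over datasets. Each dataset might have its own favorite wrong answer, which the adversary could find and promote. We show that if many subsamples favor a wrong answer, then many pairs of *disjoint* subsamples do. Disjoint subsamples are independent datasets, so $\kappa$ controls them.

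**Lemma 3.2** (Disjoint subsamples). *Let $f,g:[b]^n\to[0,\infty)$ be $1$-log-Lipschitz. Let $(J,J')$ be uniform among pairs with $J_i\ne J_i'$ for every $i$. Then $\mathbb E f(J)g(J')\ge\|f\|_{1/2}\|g\|_{1/2}$.*

We also need the correct answer to have substantial probability on almost every array.

**Lemma 3.3** (Lower tail). *Let $f:\mathcal X^n\to(0,\infty)$ be $1$-log-Lipschitz. Then $\|\bar f\|_{-4}\ge\|f\|_{1/2}$, where the norms are taken under $P^{bn}$ and $P^n$.*

Both inequalities fail without the log-Lipschitz hypothesis, which privacy supplies. We prove them in Section 6.

*Proof of Theorem 3.1.* Let $Q_{\mathbf X}$ be the law of $M(\mathbf X_J)$ for uniform $J$. Define

$$W_{\mathbf X}(S)=\int_S Q_{\mathbf X}(B(y,2\alpha))\,Q_{\mathbf X}(dy),\qquad Z_{\mathbf X}=W_{\mathbf X}(\mathcal O).$$

By summing a geometric series, the algorithm outputs a point of $S\subseteq\mathcal O$ with probability $W_{\mathbf X}(S)/(Z_{\mathbf X}+\tau)$ and outputs $\bot$ with probability $\tau/(Z_{\mathbf X}+\tau)$. It makes $2/(Z_{\mathbf X}+\tau)$ calls in expectation. The denominator is positive: if $\tau=0$, then $\delta=0$, and $p>0$ forces $Q_{\mathbf X}(B(\theta,\alpha))>0$ for every array.

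*Privacy.* The quantity $W_{\mathbf X}(S)$ integrates a $[0,1]$-valued function against two copies of $Q_{\mathbf X}$. Apply Lemma 2.3 to one copy at a time. It follows that $W_{\mathbf X}(S)+\lambda$ is $\gamma$-log-Lipschitz for $\gamma=4\varepsilon/b$. So is $Z_{\mathbf X}+\tau$, since $\tau\ge\lambda$.

For $S\subseteq\mathcal O\cup\{\bot\}$, put $V_{\mathbf X}=W_{\mathbf X}(S\cap\mathcal O)+\tau\mathbf 1[\bot\in S]$. For neighboring arrays,

$$\frac{V_{\mathbf X}}{Z_{\mathbf X}+\tau}\le\frac{e^\gamma V_{\mathbf X'}+(e^\gamma-1)\lambda}{Z_{\mathbf X}+\tau}\le e^{2\gamma}\frac{V_{\mathbf X'}}{Z_{\mathbf X'}+\tau}+\frac\delta\tau .$$

Since $2\gamma=\varepsilon/64$, this proves privacy. From now on $\mathbf X\sim P^{bn}$ is the clean array.

*Agreement is likely.* Let $q=Q_{\mathbf X}(B(\theta,\alpha))$, so that $Z_{\mathbf X}\ge q^2$. By Cauchy–Schwarz,

$$(q+\lambda)^2\le(1+\lambda)(q^2+\lambda)\le2(Z_{\mathbf X}+\tau).$$

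We have $q+\lambda=\bar f(\mathbf X)$ for $f(x)=\Pr[M(x)\in B(\theta,\alpha)]+\lambda$. Also $\|f\|_{1/2}\ge p^2$, because $\sqrt t\ge t$ on $[0,1]$. Lemma 3.3 gives

$$\big\|(Z_{\mathbf X}+\tau)^{-1}\big\|_2\le2\|\bar f\|_{-4}^{-2}\le2p^{-4}.\tag{2}$$

*Wrong agreement is unlikely.* Draw $(J,J')$ as in Lemma 3.2, let $z=M(\mathbf X_J)$ and $z'=M(\mathbf X_{J'})$, and put

$$\Gamma(\mathbf X)=\Pr[\rho(z,\theta)>r,\ \rho(z,z')\le4\alpha\mid\mathbf X].$$

The two subsamples share no entry. Unconditionally, $z$ and $z'$ are therefore independent with law $\pi$, and $\mathbb E\Gamma\le\kappa(r)$.

Let $F=\mathcal O\setminus B(\theta,r+2\alpha)$. Fix $\mathbf X$ and any $y\in F$, and let $h(J)=\Pr[M(\mathbf X_J)\in B(y,2\alpha)]$. Lemma 3.2, applied to $h+\lambda$, yields

$$Q_{\mathbf X}(B(y,2\alpha))^4\le\|h+\lambda\|_{1/2}^2\le\mathbb E\,h(J)h(J')+3\lambda\le\Gamma(\mathbf X)+3\lambda .$$

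The last step holds because $z,z'\in B(y,2\alpha)$ implies the event defining $\Gamma$. The bound is uniform in $y\in F$, so $W_{\mathbf X}(F)^4\le\Gamma(\mathbf X)+3\lambda$. Hence

$$\|W_{\mathbf X}(F)+\lambda\|_2\le(\kappa(r)+3\lambda)^{1/4}+\lambda\le\tfrac52(\kappa(r)+\lambda)^{1/4}.\tag{3}$$

*Corruption.* Every $\mathbf Y$ with $d_H(\mathbf X,\mathbf Y)\le\eta bn$ satisfies

$$W_{\mathbf Y}(F)\le e^{4\varepsilon\eta n}(W_{\mathbf X}(F)+\lambda),\qquad \frac1{Z_{\mathbf Y}+\tau}\le\frac{e^{4\varepsilon\eta n}}{Z_{\mathbf X}+\tau}.$$

Part 1 follows by multiplying these and applying Cauchy–Schwarz with (2) and (3). Parts 2 and 3 follow from the second inequality and (2). Finally, by Lemma 2.3, a single run on $\mathbf Y$ misses $B(\theta,\alpha)$ with overall probability at most $e^{2\varepsilon\eta n}(1-p+\lambda)$. A union bound over the first iteration gives part 4. ∎

The dependence on $\kappa$ is optimal for every output law $\pi$.

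**Proposition 3.4.** *Let $\pi$ be any law with $\kappa=\kappa(r)>0$. Put $t=\lceil\varepsilon^{-1}\log(20/\kappa)\rceil$ and let $n\ge40t$. There are distributions $P,P'$ with targets $\theta,\theta'$, and an $\varepsilon$-DP mechanism $M$ on $n$ samples, such that:*

- *$M$ has output law $\pi$ under $P$, and has error at most $4\alpha$ with probability at least $0.8$ under $P'$.*
- *At $\eta=40t/n$, no estimator on $N\ge n$ samples has error at most $r/2$ with probability $2/3$ under both distributions.*

*Proof.* Choose $\theta'$ with $\rho(\theta,\theta')>r$ such that $B=B(\theta',4\alpha)$ has $\pi(B)\ge\kappa/2$. Let $P$ be the point mass at $0$ and let $P'=\mathrm{Bernoulli}(20t/n)$. On an input with $m$ ones, let $M$ sample from the law proportional to $e^{\varepsilon m\mathbf 1_B(y)}\pi(dy)$.

Increasing $m$ by one multiplies each weight, and the normalizer, by a factor in $[1,e^\varepsilon]$. So $M$ is $\varepsilon$-DP. Under $P'$, Chebyshev's inequality gives $m\ge t$ with probability at least $0.94$, and then $M$ lands in $B$ with probability at least $10/11$.

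Among $N$ samples from $P'$, at most $\eta N$ are ones with probability at least $0.95$, again by Chebyshev. The adversary then makes the input all zeros. An estimator that succeeds with probability $2/3$ under $P$ therefore succeeds with probability at most $1/3+0.05$ under corrupted $P'$. ∎

## 4 Robustness and Privacy for Symmetric Problems

A transformation $g$ of parameters is a *symmetry* of a family $\{P_\theta\}$ if some known map $T_g$ on single samples carries $P_\theta$ to $P_{g\theta}$ for every $\theta$. Our constructions use only these maps, so noise laws and link functions in the examples may be unknown.

**Definition 4.1.** We consider five types of problem. The *effective dimension* $D$ equals $d$ except in (D).

**(A) Euclidean.** Here $\theta\in\mathbb R^d$ with $d\ge2$, the loss is $\ell_2$, and every rigid motion $g\theta=U\theta+s$ is a symmetry. Two examples, with $Z$ spherically symmetric, are:

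- location, $x=\theta+Z$, with $T_gx=Ux+s$;
- regression, $(x,y)=(Z,\langle\theta,Z\rangle+\zeta)$ with independent noise $\zeta$, and $T_g(x,y)=(Ux,\,y+\langle s,Ux\rangle)$.

We assume accuracy for $\|\theta\|\le R$ and draw conclusions for $\|\theta\|\le R/2$.

**(B) Affine.** The family $P_{\theta,\Sigma}$ has an unknown scatter matrix $\Sigma$. We estimate $\theta\in\mathbb R^d$ in $\ell_2$, with $d\ge2$. Every map $(\theta,\Sigma)\mapsto(A\theta+s,A\Sigma A^\top)$ with $A$ invertible is a symmetry. Examples are $x=\theta+\Sigma^{1/2}Z$, and regression with design $\Sigma^{-1/2}Z$, where $T_g(x,y)=(A^{-\top}x,\,y+\langle s,A^{-\top}x\rangle)$.

We assume accuracy on $\mathcal R=\{\|\theta\|\le R,\ \frac14I\preceq\Sigma\preceq4I\}$. We draw conclusions for $\|\theta\|\le R/2$ and $\frac12I\preceq\Sigma\preceq2I$.

**(C) Directions.** Parameters and outputs are unit vectors in $\mathbb R^d$ with $d\ge3$. Outputs are taken up to sign, with $\rho(y,y')=\min\|y\pm y'\|$. Every orthogonal map is a symmetry. Examples are Gaussian single-index models and the spiked model $\mathcal N(0,I+\theta\theta^\top)$.

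**(D) Supports.** Parameters and outputs are $k$-subsets of $[d]$ with $d\ge9k$, and $\rho(y,y')=|y\setminus y'|$. Every permutation is a symmetry. We take $\alpha=k/100$ and $D=k\log(d/k)$. An example is a sparse Gaussian mean with equal nonzero entries.

**(E) Parities.** Samples are $(x,\langle\theta,x\rangle)$ with $x$ uniform in $\mathbb F_2^d$. The metric is discrete and $\alpha=0$. Every invertible affine map is a symmetry, with $T_g$ given by the regression formula in (B).

### 4.1 Robustness That Grows with the Dimension

Given a random symmetry $g$, define

$$\widetilde M(x_1,\dots,x_n)=g^{-1}M(T_gx_1,\dots,T_gx_n).$$

This is a mixture of mechanisms with the privacy parameters of $M$, so it has those parameters too. The next lemma is proved in Section 6.

**Lemma 4.2** (Scattering errors). *Suppose $M$ has error at most $\alpha$ with probability at least $1-\beta$. There is an efficiently samplable law for $g$ under which $\widetilde M$ has the same guarantee, with $2\alpha$ in place of $\alpha$ in case (B). With $\kappa$ defined at that accuracy,*

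$$\kappa(r)\le\beta\cdot\begin{cases}(8\alpha/r)^{d-1}&\text{in (A), for }r\ge8\alpha,\\ (C\alpha/r)^{d-1}&\text{in (B), for }r\ge C\alpha,\\ (6\alpha/r)^{d-2}&\text{in (C), for }r\ge8\alpha,\\ (4k/(d-k))^{r/2}&\text{in (D), for }r\ge8\alpha,\\ 1/(2^d-1)&\text{in (E), for }r=0.\end{cases}$$

*In case (A) there is a second law which, for all $\|\theta\|\le R$ and $r\ge8\alpha$, gives $p\ge2^{-d}(1-\beta)$ and $\kappa(r)\le(8\alpha/r)^{d-1}$.*

**Theorem 4.3.** *For a problem in Definition 4.1, let $M$ be $(\varepsilon,\delta)$-DP with $n$ samples, error $\alpha$ and failure probability at most $\beta\le1/2$. Put*

$$H=\min\{D+\log(1/\beta),\ \log(\varepsilon/\delta)\}.$$

*There is an $(\varepsilon,\sqrt{\varepsilon\delta})$-DP mechanism on $512n$ samples with the following guarantees.*

- *If $\eta\le cH/(\varepsilon n)$, its error on $\eta$-corrupted samples is at most $\bar\alpha=O(\alpha)$ with probability at least $1-Ce^{-cH}$. In case (D), $\bar\alpha=k/10$.*
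- *It makes at most $64e^{4\varepsilon\eta n}$ calls to $M$ in expectation, and so at most $64$ on clean samples.*

*Proof.* In Lemma 4.2, take $r$ to be a large constant multiple of $\alpha$ in cases (A)–(C), $r=8\alpha$ in (D), and $r=0$ in (E). In each case $\kappa(r)\le2\beta e^{-cD}$. Apply Theorem 3.1 to $\widetilde M$, with $p\ge1/2$ and $\tau=\sqrt\lambda$. ∎

*On optimality.* For $\mathcal N(\theta,I)$ with $\|\theta\|\le1$ and $\varepsilon\le\alpha$, there is an $\varepsilon$-DP estimator with $n=O((d+\log(1/\beta))/(\alpha\varepsilon))$ [BKSW19; HKMN23, Section 2.1]. Gaussians whose means differ by $3\bar\alpha$ have total variation distance $O(\alpha)$. For small $\alpha$, no estimator with error $\bar\alpha$ therefore tolerates more than $O(\alpha)$ corruption, which matches Theorem 4.3.

Some structure is needed for a gain in $d$, since a one-dimensional problem can be padded with known coordinates. We claim no such gain for asymmetric noise, or for sparse means with arbitrary entries.

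### 4.2 An Equivalence in High Dimension

**Theorem 4.4.** *For a problem of type (A), consider the following statements, each required for all $\|\theta\|\le R$.*

- **(P)** *Some $\varepsilon$-DP mechanism on $n$ samples has error at most $\alpha$ with probability at least $2/3$.*
- **(R)** *Some deterministic estimator $\hat\theta$ on $n$ samples satisfies, with probability at least $9/10$ over $X\sim P_\theta^n$,*
$$\|\hat\theta(Y)-\theta\|\le\alpha\exp\left(\frac{\varepsilon\,d_H(X,Y)}{4d}\right)\quad\text{for every dataset }Y.$$

*Each implies the other, after multiplying $n$ and $\alpha$ by absolute constants.*

The implication from (R) to (P) is essentially [HKMN23, Lemma 2.1]. We include its short proof. The implication from (P) to (R) is the new one.

*Proof.* Assume (P). Use the second law in Lemma 4.2 and let $M^\star=\mathtt{Agree}(\widetilde M,\alpha,0)$. By Theorem 3.1, $M^\star$ is $(\varepsilon/64)$-DP, and on clean data

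$$\Pr[\|M^\star-\theta\|>r+2\alpha]\le5\cdot2^{4d+4}(8\alpha/r)^{(d-1)/4}\qquad(r\ge8\alpha).$$

Since $d\ge2$, the prefactor can be absorbed into the base. Thus, for an absolute constant $C_1$,

$$\Pr[\|M^\star-\theta\|>C_1\alpha u]\le u^{-d/8}\qquad(u\ge1).\tag{4}$$

Let $\Psi(Y)=\mathbb E\,(\|M^\star(Y)-\theta\|/(C_1\alpha))^{d/16}$, with the expectation over the coins only. Integrating (4) gives $\mathbb E\Psi(X)\le2$, so $\Psi(X)\le20$ with probability at least $9/10$.

Fix such an $X$, and any $Y$ at distance $t$ from it. Privacy gives $\Psi(Y)\le20e^{\varepsilon t/64}$. By Markov's inequality, with probability at least $2/3$,

$$\|M^\star(Y)-\theta\|\le60^{16/d}\,C_1\alpha\,e^{\varepsilon t/(4d)}.$$

We derandomize as in [HKMN23, AUZ23]. Let $\varrho_Y(y)$ be the least radius of a ball about $y$ that contains $M^\star(Y)$ with probability at least $2/3$. Let $\hat\theta(Y)$ be the first point, in a fixed enumeration of $\mathbb Q^d$, that minimizes $\varrho_Y$ to within $\alpha$. Two balls of mass $2/3$ intersect, so $\|\hat\theta(Y)-\theta\|\le2\varrho_Y(\theta)+\alpha$. This proves (R).

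Now assume (R). Take a maximal $\alpha$-separated subset of $B(0,R)$. Give each of its points $y$ the score

$$\min\{d_H(X,Y):\|\hat\theta(Y)-y\|\le2\alpha\}.$$

Discard the points of infinite score, a set that does not depend on $X$. Sample $y$ with probability proportional to $e^{-\varepsilon\cdot\mathrm{score}/2}$. Scores have sensitivity one, so this is $\varepsilon$-DP.

On the event in (R), some point has score zero. Points of score at most $t$ lie within $3\alpha e^{\varepsilon t/(4d)}$ of $\theta$, so by a volume bound there are at most $7^de^{\varepsilon t/4}$ of them. Points with score in $(4jd/\varepsilon,\,4(j+1)d/\varepsilon]$ thus have total weight at most $(7e^{1-j})^d$. The sum over $j\ge5$ is below $0.02$. Hence the error is at most $3e^5\alpha$ with probability at least $0.88$. ∎

The same argument shows that the cost of high confidence is always additive for these problems.

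**Corollary 4.5.** *If (P) holds, then for every $\beta\in(0,1)$ some $\varepsilon$-DP mechanism has error $O(\alpha)$ with probability $1-\beta$ using $O(n\,(d+\log(1/\beta))/d)$ samples.*

*Proof.* By (4), $M^\star$ has error at most $C\alpha$ except with probability $e^{-2d}$. Run it on $L=\lceil2\log(1/\beta)/d\rceil$ disjoint batches, which preserves privacy. Return an output lying within $2C\alpha$ of more than half of the outputs, if there is one. The error is at most $3C\alpha$ unless at least half the batches fail. That event has probability at most $2^Le^{-dL}\le\beta$. ∎

## 5 Lower Bounds at Constant Success Probability

Truncating our estimator gives an efficient robust test.

**Corollary 5.1.** *In the setting of Theorem 4.3, suppose $H$ exceeds a large absolute constant, and fix $\theta_0$. There is a test with $512n$ samples and at most $640$ calls to $M$ which, with probability at least $2/3$ in each case:*

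- *accepts clean samples with parameter $\theta_0$;*
- *rejects $cH/(\varepsilon n)$-corrupted samples with any parameter $\theta$ such that $\rho(\theta,\theta_0)>2\bar\alpha$.*

*Proof.* Run the mechanism for at most $640$ calls. Accept if it has output a point within $\bar\alpha$ of $\theta_0$. In the first case, Markov's inequality bounds the rejection probability by $0.1+Ce^{-cH}$. In the second case, acceptance requires an error larger than $\bar\alpha$, which has probability at most $Ce^{-cH}$. ∎

### 5.1 Gaussian Means

Diakonikolas, Kane and Stewart [DKS17, Section 5.1] construct corrupted Gaussians that efficient statistical query algorithms cannot distinguish from $\mathcal N(0,I)$. Their lower bound supports the following conjecture. It is the testing counterpart of [GH22, Conjecture 4.1]. Hardness of testing is formally a stronger assumption than hardness of estimation.

**Conjecture 5.2.** *Fix $a\in(0,1/2)$. Let $\Delta=\Delta(d)\to0$ with $\Delta\ge d^{-O(1)}$, and put $\eta=\Delta/(\log(1/\Delta))^{1/2-a}$. No $\mathrm{poly}(d)$-time test, with probability $2/3$ in each case, accepts samples from $\mathcal N(0,I)$ and rejects $\eta$-corrupted samples from every $\mathcal N(\mu,I)$ with $\|\mu\|=\Delta$.*

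**Corollary 5.3.** *Assume Conjecture 5.2 and fix $a\in(0,1/2)$. Let $\alpha\to0$, let $n,1/\alpha,1/\varepsilon\le\mathrm{poly}(d)$, and let $\beta\le1/2$. No polynomial-time $\varepsilon$-DP algorithm estimates the mean of $\mathcal N(\mu,I)$, for all $\|\mu\|\le1$, to error $\alpha$ with probability $1-\beta$ from*

$$n\le\frac{d+\log(1/\beta)}{\alpha\varepsilon}\,(\log(1/\alpha))^{1/2-a}$$

*samples.*

*Proof.* Given such an algorithm, apply Corollary 5.1 with $\theta_0=0$ and $\Delta=3\bar\alpha=\Theta(\alpha)$. The test runs in polynomial time and tolerates a corruption fraction of at least $c\alpha/(\log(1/\alpha))^{1/2-a}$. For large $d$ this exceeds $\Delta/(\log(1/\Delta))^{1/2-a/2}$, contradicting the conjecture with parameter $a/2$. ∎

For $\varepsilon\le\alpha$ and $\beta=1/3$, exponential time achieves $n=O(d/(\alpha\varepsilon))$. So, under the conjecture, the information-computation gap is present at constant success probability.

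### 5.2 Parities and the Running Time of the Reduction

Kasiviswanathan et al. [KLN+11, Theorem 4.4] give a polynomial-time $1$-DP parity learner that achieves classification error $1/4$ with probability $2/3$ from $O(d)$ examples. On uniform examples this is exact recovery. Theorem 4.3 turns it into a learner with $O(d)$ examples that tolerates a constant fraction of corruptions, and hence a smaller constant rate of random label noise.

Assume that learning parities from $O(d)$ uniform examples at any constant noise rate takes time $2^{\Omega(d)}$. Here $\varepsilon\eta n=\Theta(d)$. Under this assumption, no general reduction can replace our $e^{O(\varepsilon\eta n)}$ overhead on corrupted inputs by $e^{o(\varepsilon\eta n)}\mathrm{poly}(n,d)$.

## 6 Omitted Proofs from Sections 3 and 4

### 6.1 Reverse Hypercontractivity

Both lemmas start from a one-variable estimate. Suppose $f>0$, $\mathbb Ef=1$ and $\sup f\le e\inf f$, so that $f$ takes values in $[1/e,e]$. Put $u_f=\operatorname{Var}\sqrt f=1-\|f\|_{1/2}$. With $f'$ an independent copy of $f$,

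$$\operatorname{Var}f=\tfrac12\,\mathbb E\big[(\sqrt f-\sqrt{f'})^2(\sqrt f+\sqrt{f'})^2\big]\le4e\,u_f.\tag{5}$$

*Proof of Lemma 3.2.* A log-Lipschitz function is either positive or identically zero, so assume $f,g>0$. For $n=1$, normalize $\mathbb Ef=\mathbb Eg=1$. By Cauchy–Schwarz, (5) and $b-1\ge4e$,

$$\mathbb E_{j\ne j'}f(j)g(j')=1-\frac{\operatorname{Cov}(f,g)}{b-1}\ge1-\max\{u_f,u_g\}\ge(1-u_f)(1-u_g),$$

as required.

For $n>1$, put $F(j)=\|f(\cdot,j)\|_{1/2}$ and $G(j)=\|g(\cdot,j)\|_{1/2}$. These are $1$-log-Lipschitz, because $\|\cdot\|_{1/2}$ is monotone and homogeneous. The pairs $(J_i,J_i')$ are independent across $i$. Induction, followed by the case $n=1$, gives

$$\mathbb Ef(J)g(J')\ge\mathbb EF(J_n)G(J_n')\ge\|F\|_{1/2}\|G\|_{1/2}=\|f\|_{1/2}\|g\|_{1/2}.\qquad∎$$

*Proof of Lemma 3.3.* For $n=1$, normalize $\mathbb Ef=1$. Then $\bar f\ge1/e$, $\mathbb E\bar f=1$ and $\operatorname{Var}\bar f\le4eu_f/b$. We use the identity

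$$t^{-4}=1-4(t-1)+(t-1)^2(4t^{-1}+3t^{-2}+2t^{-3}+t^{-4}).$$

For $t\ge1/e$, the last factor is at most $128$. Since $b=512$,

$$\mathbb E\bar f^{-4}\le1+eu_f\le(1-u_f)^{-4},$$

as required.

For $n>1$, write $f_x=f(\cdot,x)$, and let $\bar f_x$ be its average over selections from the first $n-1$ rows. With those rows fixed, $x\mapsto\bar f_x$ is $1$-log-Lipschitz. The case $n=1$ therefore bounds the conditional expectation of $\bar f^{-4}$ by $(\mathbb E_{x\sim P}\,\bar f_x^{1/2})^{-8}$. Hence

$$\|\bar f\|_{-4}\ge\big\|\mathbb E_x\bar f_x^{1/2}\big\|_{-8}^2\ge\big(\mathbb E_x\|\bar f_x\|_{-4}^{1/2}\big)^2\ge\big(\mathbb E_x\|f_x\|_{1/2}^{1/2}\big)^2=\|f\|_{1/2}.$$

The second step is the reverse Minkowski inequality, that is, concavity of $\|\cdot\|_{-8}$ on positive functions. The third is the induction hypothesis. ∎

### 6.2 Proof of Lemma 4.2

We use two geometric facts, for $0\le t<1$.

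- If $\|v-v'\|\le t\|v\|$ and $v\ne0$, the angle between $v$ and $v'$ is at most $\arcsin t$.
- A uniform direction in $\mathbb R^m$, $m\ge2$, lies within angle $\arcsin t$ of a fixed direction with probability at most $\frac12t^{m-1}$.

For the second fact, the probability equals $I(t)/(2I(1))$, where $I(t)=\int_0^tx^{m-2}(1-x^2)^{-1/2}dx$. Substituting $x=tx'$ gives $I(t)\le t^{m-1}I(1)$.

**Case (A).** Draw $U$ uniformly from the orthogonal group and $s$ uniformly from $B(0,\sigma)$, where $\sigma\ge\|\theta\|$. Let $w=U\theta+s$, and let $z$ be the output of $M$ on the transformed samples. Given $(U,s)$, the law of $z$ depends only on $w$. The error vector of $\widetilde M$ is $\xi=U^{-1}(z-w)$.

Consider instead drawing $w$ uniformly from $B(0,2\sigma)$, independently of $U$. The true law of $(U,w)$ is at most $2^d$ times this product law. So the law of $\xi$ is at most $2^d\nu$ for a rotation-invariant probability measure $\nu$.

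If $\|y\|>r\ge8\alpha$, then $B(y,4\alpha)$ avoids $B(0,\alpha)$ and lies in a cone of half-angle $\arcsin(4\alpha/r)$. Therefore

$$\kappa(r)\le2^d\cdot\tfrac12(4\alpha/r)^{d-1}\,\nu(\|\xi\|>\alpha)=(8\alpha/r)^{d-1}\,\nu(\|\xi\|>\alpha).$$

For the first law take $\sigma=R/2$. Then $\|w\|\le R$ in both experiments, so $p\ge1-\beta$ and $\nu(\|\xi\|>\alpha)\le\beta$. For the second law take $\sigma=2R$. Then $B(U\theta,2R)\supseteq B(0,R)$, so $\|w\|\le R$ with probability $2^{-d}$.

**Case (B).** Here we use approximate invariance under reflections. Let $\psi$ be the Gaussian density

$$\psi(A,s)\propto\exp\big(-288d\,(\|A-I\|_F^2+\|s\|^2/R^2)\big),$$

and let $\mathcal E=\{\|A-I\|_{\rm op}\le1/4,\ \|s\|\le R/4\}$. A standard $d\times d$ Gaussian matrix has expected operator norm at most $2\sqrt d$. Thus $\mathbb E\|A-I\|_{\rm op}\le1/12$ and $\mathbb E\|s\|\le R/24$, and Markov's inequality gives $\psi(\mathcal E)\ge1/2$. Draw $(A,s)$ from $\psi$ conditioned on $\mathcal E$.

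Put $w=A\theta+s$ and $\Sigma'=A\Sigma A^\top$. On $\mathcal E$ we have $(w,\Sigma')\in\mathcal R$. The law of the output $z$ of $M$ depends only on $(w,\Sigma')$. The error vector is $\xi=A^{-1}(z-w)$, so $\|\xi\|\le2\alpha$ with probability at least $1-\beta$.

Using the *unconditioned* density $\psi$, define

$$\nu(S)=\Pr[(w,\Sigma')\in\mathcal R,\ \|z-w\|>\alpha,\ \xi\in S].$$

This measure has total mass at most $\beta$. Fix $S=B(y,8\alpha)$ with $\|y\|>r>16\alpha$. On $\mathcal E$, the event $\xi\in S$ implies $\|z-w\|>\alpha$.

Let $L=\Sigma^{1/2}$. For a hyperplane reflection $O$, put $G=LOL^{-1}$. Then $G^2=I$ and $G\Sigma G^\top=\Sigma$, and $G-I$ has rank one and norm at most $4$. Consider the substitution

$$(A,s)\mapsto(AG,\ s-A(G-I)\theta).$$

It preserves Lebesgue measure, fixes $(w,\Sigma')$, and changes $\xi$ to $G\xi$.

On $\mathcal E$, the matrix $A(G-I)$ has rank one and norm at most $5$. The substitution therefore increases $\|A-I\|_F^2+\|s\|^2/R^2$ by at most

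$$2\cdot\tfrac14\cdot5+25+(11/4)^2<36.$$

So it decreases $\psi$ by a factor of at most $e^{C_2d}$, where $C_2=36\cdot288$. For the actual mechanism, we obtain

$$\Pr[\xi\in S]\le2e^{C_2d}\,\nu(GS)\quad\text{for every }O.\tag{6}$$

Now draw $v$ uniformly from the sphere of radius $\|L^{-1}y\|\ge r/\sqrt2$, and let $O$ be the reflection taking $L^{-1}y$ to $v$. If a fixed vector $\xi$ lies in $GS$, then $\|L^{-1}\xi-v\|\le8\sqrt2\,\alpha$. By the geometric facts, this has probability at most $\frac12(16\alpha/r)^{d-1}$. Averaging (6) over $v$ gives

$$\kappa(r)\le\beta e^{C_2d}(16\alpha/r)^{d-1}\le\beta(C\alpha/r)^{d-1}.$$

**Cases (C)–(E).** Draw $g$ uniformly from the relevant compact group. The group acts by isometries, so accuracy is preserved. If $h$ fixes $\theta$, then $gh$ is also uniform and $gh\theta=g\theta$. Hence the law of the output $z$ of $\widetilde M$ is invariant under every such $h$. Each ball in the definition of $\kappa(r)$ lies in the invariant event $\rho(z,\theta)>\alpha$, which has probability at most $\beta$. We bound the probability of the ball conditioned on that event.

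In (C), write $y^\perp$ for the component of $y$ orthogonal to $\theta$. If $\rho(y,\theta)>r$, then $\|y^\perp\|\ge r/\sqrt2$. The event $\rho(z,y)\le4\alpha$ puts $z^\perp$ within $4\alpha$ of $\pm y^\perp$. Up to sign, $z^\perp$ has a uniform direction in a space of dimension $d-1$. The two cones have total probability at most $(4\sqrt2\,\alpha/r)^{d-2}$.

In (D), let $j=|y\setminus\theta|>r\ge8\alpha$. If $\rho(z,y)\le4\alpha$, then $z$ contains at least $j/2$ elements of $y\setminus\theta$. Given its size, which is at most $k$, the set $z\setminus\theta$ is a uniform subset of $[d]\setminus\theta$. A union bound gives probability at most $2^j(k/(d-k))^{j/2}\le(4k/(d-k))^{r/2}$.

In (E), the affine maps fixing $\theta$ act transitively on the other $2^d-1$ vectors, so all wrong answers are equally likely. ∎
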